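# ON THE SECOND MOMENT PROBLEM FOR THE SMALLEST ENTRY OF A SAMPLE CORRELATION MATRIX

Claude

*Autonomous unpublished manuscript*

Let $\hat\rho_{i,j}$ be the Pearson correlations between the columns of an $n\times p_n$ matrix of independent copies of a nondegenerate random variable $X$, where $p_n\asymp n$. Li, Qi, and Rosalsky proved that, when $\mathbb EX^2<\infty$, the weak law of the logarithm for $\max_{i<j}|\hat\rho_{i,j}|$ forces Jiang's Gumbel limit. We determine how much of this theorem survives without the absolute value. For the largest signed entry, a second moment still suffices. For the smallest entry, the two laws are equivalent if

$$\mathbb P(|X|>x)=o(x^{-4}),$$

and we construct an example showing that $o$ cannot be replaced by $O$. When $X$ is bounded below, we give a necessary and sufficient condition for each law for the smallest entry, with no moment assumption. For instance, if $X\ge0$ and $\mathbb P(X>x)\asymp x^{-2}(\log x)^{-\gamma}$, then the smallest entry obeys the weak law exactly when $\gamma\ge1$, and the Gumbel law exactly when $\gamma>3/2$.

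**1. Introduction and the main results.** This paper asks whether the solution of the *second moment problem* by Li, Qi, and Rosalsky [7] holds separately at the two extremes of a sample correlation matrix. Throughout, $\{X,X_{k,i};\ k,i\ge1\}$ are nondegenerate i.i.d. random variables, $X_i=X_{1,i}$, and $p=p_n\ge2$ is an integer sequence with $n/p_n$ bounded away from $0$ and $\infty$. Let $\hat\rho_{i,j}$ be the Pearson correlation between columns $i$ and $j$ of $(X_{k,i})_{k\le n,\,i\le p}$, taken to be $0$ if either column is constant. Put

$$L_n=\max_{1\le i<j\le p}|\hat\rho_{i,j}|,\qquad a_n=4\log p-\log\log p.$$

Jiang [5] proved that $nL_n^2-a_n$ has a Gumbel limit when $n/p$ converges and $X$ has more than thirty moments. Zhou [13] and Liu, Lin, and Shao [9] reduced the requirement to slightly less than six moments. Assuming $2+\delta$ moments, Li, Liu, and Rosalsky [6] showed that Jiang's limit, the weak law $(n/\log n)^{1/2}L_n\stackrel{\mathbb P}\to2$, and the condition

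$$n\,\mathbb P\Big(\max_{1\le i<j\le n}|X_iX_j|\ge\sqrt{n\log n}\Big)\to0$$

are equivalent. They conjectured that, under a second moment alone, the weak law need not imply either of the other statements. This was refuted in [7], where the equivalence was proved for every $X$ of finite variance. In particular, for such $X$ the weak law forces all moments of order less than six.

Now write $\sqrt n\,L_n=\max(T_n^+,T_n^-)$, where

$$T_n^+=\sqrt n\max_{i<j}\hat\rho_{i,j},\qquad T_n^-=-\sqrt n\min_{i<j}\hat\rho_{i,j}.$$

These are the statistics for one-sided tests of independence. With $\nu(t)=e^{-t/2}/\sqrt{32\pi}$, the three statements become

$$n\,\mathbb P\Big(\max_{1\le i<j\le n}(\pm X_iX_j)>\sqrt{n\log n}\Big)\to0,\tag{C±}$$

$$T_n^\pm/\sqrt{\log n}\stackrel{\mathbb P}\to2,\tag{W±}$$

$$\mathbb P\big(T_n^\pm\le\sqrt{a_n+t}\,\big)\to e^{-\nu(t)},\qquad t\in\mathbb R.\tag{G±}$$

The closest earlier result known to us is due to Heiny, Mikosch, and Yslas [4, Corollary 3.8]. Working with known means, they obtained the joint limit of the largest and smallest entries. For $p\asymp n$ their hypothesis is $\mathbb EX^6<\infty$.

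Our first two theorems locate the point at which the equivalence breaks down.

THEOREM 1.1. *Suppose that $\mathbb EX=0$ and $\mathbb EX^2=1$.*

(i) *The statements* (C+), (W+), *and* (G+) *are equivalent.*

(ii) *We have* (C−) ⇒ (G−) ⇒ (W−). *The three statements are equivalent if*

$$x^4\,\mathbb P(|X|>x)\to0\quad\text{as }x\to\infty.\tag{1.1}$$

THEOREM 1.2. *There is a random variable $X$ with*

$$\mathbb EX=0,\qquad\mathbb EX^2=1,\qquad\sup_{x>0}x^4\,\mathbb P(|X|>x)<\infty$$

*for which* (W−) *holds while* (C−) *and* (G−) *both fail.*

Thus both failures conjectured in [6] for $L_n$ do occur for the smallest entry, even with all moments of order less than four. For power tails, the sixth moment threshold is replaced by a curve.

COROLLARY 1.1. *Suppose that $\mathbb P(X>x)\asymp x^{-\alpha}$ and $\mathbb P(X<-x)\asymp x^{-\beta}$, where $2<\alpha\le\beta<\infty$. Then each of* (W−) *and* (G−) *holds if and only if $2/\alpha+1/\beta\le1/2$.*

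Our third theorem settles both laws for all data that are bounded below. For $x>0$, let $U=|X_1|\wedge x$ and $V=|X_2|\wedge x$, and define

$$\ell(x)=\mathbb EU^2,\qquad D(x)=\mathbb E\Big[U^2V^2\Big(1\wedge\frac{UV}x\Big)\Big].$$

THEOREM 1.3. *Suppose that $X$ is nondegenerate and bounded below.*

(i) (W−) *holds if and only if*

$$\ell(x^2)/\ell(x)\to1\quad\text{as }x\to\infty.\tag{1.2}$$

(ii) (G−) *holds if and only if*

$$D(x)\log x\to0\quad\text{as }x\to\infty.\tag{1.3}$$

Condition (1.2) holds whenever $\mathbb EX^2<\infty$. By Lemma 2.7, condition (1.3) implies $\mathbb EX^2<\infty$ and follows from $\mathbb EX^2\log^+|X|<\infty$. For nonnegative data, the Gumbel law for the smallest entry therefore needs barely more than two moments.

COROLLARY 1.2. *Suppose that $X$ is bounded below and $\mathbb P(X>x)\asymp x^{-2}(\log x)^{-\gamma}$. Then* (W−) *holds if and only if $\gamma\ge1$, and* (G−) *holds if and only if $\gamma>3/2$.*

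Two mechanisms are at work. The first is the meeting of two large observations in one row, which underlies [6, 7] and also governs the spectral outliers studied in [8]. Such a meeting gives a negative correlation only when the signs differ. The second appears when $X$ is bounded below: very large products take up part of the variance but cannot contribute to the lower tail. The function $D$ measures this lost variance.

We use Poisson approximation as in [5]. Cramér's change of measure was combined with a linearization of the denominator of $\hat\rho_{i,j}$ by Shao and Zhou [11], under exponential moment conditions. Truncated second moments of products were studied, in connection with the central limit theorem, by Maller [10]. The necessity of (1.2) rests on Brègman's permanent inequality [3]; see Soules [12] for extensions of that inequality to nonnegative matrices.

Section 2 contains eight lemmas. Theorems 1.1 and 1.2 are proved in Section 3, and Theorem 1.3 in Section 4.

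**2. Preliminary lemmas.** We write "w.h.p." for "with probability tending to one" and $\bar\Phi$ for the standard normal tail. Constants $C$ may change from line to line and do not depend on $n$. Put $h=\sqrt{n/\log n}$. Note that

$$\tbinom p2\,\bar\Phi(\sqrt{a_n+t})\to\nu(t).\tag{2.1}$$

Let $\mathbf x_i$ be the $i$th column, and set

$$r_{i,j}=\frac{\langle\mathbf x_i,\mathbf x_j\rangle}{\|\mathbf x_i\|\|\mathbf x_j\|},\qquad\mu_i=\frac{\sum_kX_{k,i}}{\sqrt n\,\|\mathbf x_i\|}.$$

Then

$$\hat\rho_{i,j}=\frac{r_{i,j}-\mu_i\mu_j}{\sqrt{(1-\mu_i^2)(1-\mu_j^2)}}.\tag{2.2}$$

In particular, if $\max_i|\mu_i|\le n^{-1/3}$, then

$$\sqrt n\max_{i<j}|\hat\rho_{i,j}-r_{i,j}|=O(n^{-1/6}).\tag{2.3}$$

LEMMA 2.1. *Let $x=x_n\asymp\sqrt{\log n}$. For each $n$, let $(\xi,\zeta),(\xi_1,\zeta_1),\dots,(\xi_n,\zeta_n)$ be i.i.d. pairs with $\xi\le C$ and $-1\le\zeta\le C$. Put $S=\sum_k\xi_k$, $\Pi=\prod_k(1+\zeta_k)$, and $\mathcal M=\mathbb E[e^S\Pi]$. Suppose that*

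$$\delta_n:=n|\mathbb E\xi|+|n\mathbb E\xi^2-x^2|+n\mathbb E[\xi^2(1\wedge|\xi|)]+n|\mathbb E\zeta|+n\mathbb E|\xi\zeta|=o(\log n).$$

*Then $\log\mathcal M=x^2/2+O(\delta_n)+o(1)$, and the following hold.*

(a) *Uniformly in $y\in\mathbb R$, $\ \mathbb E[\Pi;S>y]\le(1+o(1))\mathcal Me^{-y}/(x\sqrt{2\pi})$.*

(b) *For fixed $\epsilon>0$ and large $n$, $\ \mathbb E[\Pi;S>(1-\epsilon)x^2]\ge e^{-(1/2+\epsilon)x^2}$.*

(c) *If $\delta_n\to0$, then $\mathbb E[\Pi;S>x^2]\sim\bar\Phi(x)$.*

PROOF. For $w\le C$, the functions

$$e^w-1-w-w^2/2,\qquad we^w-w-w^2,\qquad w^2e^w-w^2,\qquad|w|^3e^w$$

are $O(w^2(1\wedge|w|))$, while $e^w-1$, $we^w$, and $w^2e^w$ are $O(|w|)$. Hence $\omega=e^\xi(1+\zeta)$ satisfies

$$n(\mathbb E\omega-1)=\frac{x^2}2+O(\delta_n),\qquad n\mathbb E\xi^j\omega=x^2+O(\delta_n)\ \ (j=1,2),\qquad n\mathbb E|\xi|^3\omega=O(\delta_n).$$

The first relation gives the estimate for $\mathcal M=(\mathbb E\omega)^n$.

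Define $d\mathbb P^*=\mathcal M^{-1}e^S\Pi\,d\mathbb P$. Under $\mathbb P^*$ the $\xi_k$ are i.i.d., and both the mean and the variance of $S$ are $x^2+O(\delta_n)+o(1)$. By the Berry–Esseen theorem, the distribution function of $S$ is within $O(\delta_n/x^3)=o(1/x)$ of the corresponding normal one. Parts (a) and (c) now follow from

$$\mathbb E[\Pi;S>y]=\mathcal M\,\mathbb E^*[e^{-S};S>y]=\mathcal Me^{-y}\int_0^\infty e^{-u}\,\mathbb P^*(y<S\le y+u)\,du.$$

Part (b) follows from the first equality, since $\mathbb P^*(|S-x^2|<\epsilon x^2/2)\to1$. □

LEMMA 2.2. *Let $g_n$ be symmetric Borel functions, let $g=g_n(X_1,X_2)$, and put $Z_{i,j}=n^{-1/2}\sum_{k\le n}g_n(X_{k,i},X_{k,j})$. Suppose that $g\le Ch$, that $\mathbb E[g_n(X_1,X_2)g_n(X_1,X_3)]\to0$, and that*

$$\epsilon_n:=h|\mathbb Eg|+|\mathbb Eg^2-1|+\mathbb E[g^2(1\wedge|g|/h)]\to0.$$

*Then, for $x\asymp\sqrt{\log n}$,*

$$\mathbb P(Z_{1,2}>x)\le e^{-x^2/2}n^{o(1)},\qquad\mathbb P(Z_{1,2}>x,\ Z_{1,3}>x)\le e^{-x^2}n^{o(1)}.\tag{2.4}$$

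*The first bound remains true if one summand is omitted. If $\epsilon_n\log n\to0$, then $\mathbb P(\max_{i<j}Z_{i,j}\le\sqrt{a_n+t})\to e^{-\nu(t)}$ for every $t$.*

PROOF. Lemma 2.1 applies to $\xi=xg/\sqrt n$ and $\zeta=0$, with $\delta_n=O(\epsilon_n\log n)$. It also applies to $x(g_n(X_1,X_2)+g_n(X_1,X_3))/\sqrt n$, with parameter $\sqrt2\,x$. Markov's inequality and the estimate for $\mathcal M$ give (2.4). Omitting a summand replaces $\mathcal M$ by $\mathcal M^{1-1/n}$.

For $x=\sqrt{a_n+t}$, the Chen–Stein bound [1, Theorem 1] reads

$$\Big|\mathbb P\big(\max_{i<j}Z_{i,j}\le x\big)-e^{-\binom p2\mathbb P(Z_{1,2}>x)}\Big|\le p^3\big(\mathbb P(Z_{1,2}>x)^2+\mathbb P(Z_{1,2}>x,\ Z_{1,3}>x)\big).$$

The right side is at most $n^{-1+o(1)}$. Now use Lemma 2.1(c) and (2.1). □

LEMMA 2.3. *Suppose that $\mathbb EX=0$ and $\mathbb EX^2=1$. Fix a sign, and let*

$$B_n^\pm=\Big\{(u,v):\ \pm\sqrt n\,uv>3\sqrt{(u^2+2n)(v^2+2n)\log n}\Big\}.$$

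*Let $q_n$ be the probability that $(X_i,X_j)\in B_n^\pm$ for some $i<j\le p$. Then* (W±) *implies $nq_n\to0$.*

PROOF. Call a row *marked* if it contains a pair in $B_n^\pm$, and select the first such pair in each marked row. We may assume $q_n>0$. Put $m=\min(n,\lceil1/(2q_n)\rceil)$, so that $(m-1)q_n\le1/2$.

For $k\le m$, let $F_k$ be the event that row $k$ is the only marked row among the first $m$ and that its selected pair $(i,j)$ satisfies

$$\Big|\sum_{l\ne k}X_{l,i}X_{l,j}\Big|,\ \Big|\sum_{l\ne k}X_{l,i}\Big|,\ \Big|\sum_{l\ne k}X_{l,j}\Big|\le\sqrt{n\log n},\qquad\sum_{l\ne k}X_{l,i}^2,\ \sum_{l\ne k}X_{l,j}^2\le2n.$$

Given row $k$, these inequalities hold with probability $1-o(1)$, by Chebyshev's inequality and the law of large numbers. The $F_k$ are disjoint, so

$$\mathbb P\Big(\bigcup_kF_k\Big)\ge mq_n\big(\tfrac12-o(1)\big)\ge\min\big(nq_n,\tfrac12\big)\big(\tfrac12-o(1)\big).$$

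On $F_k$, let $u,v$ be the selected values and let $\Delta=\sqrt{(u^2+2n)(v^2+2n)}\ge2n$. The denominator of $\pm\hat\rho_{i,j}$ is at most $\Delta$. Its numerator is at least

$$|uv|-\sqrt{n\log n}-\frac{(|u|+\sqrt{n\log n})(|v|+\sqrt{n\log n})}n\ge\Delta\Big(\frac52\sqrt{\frac{\log n}n}-\frac{1+\log n}n\Big).$$

Thus $T_n^\pm\ge(5/2-o(1))\sqrt{\log n}$ on $\bigcup_kF_k$, and (W±) forces $nq_n\to0$. □

LEMMA 2.4. *Let $q(m,y)=\mathbb P(\max_{i<j\le m}(\pm X_iX_j)>y)$. For any $c>0$ and any integers $m_n\asymp n$, condition* (C±) *is equivalent to $nq(m_n,c\sqrt{n\log n})\to0$.*

PROOF. Split the indices into blocks of size at most $m/2$. Every pair lies in a union of two blocks, so $q(Nm,y)\le C_Nq(m,y)$ for each fixed integer $N$. Given two choices $(m_n,c)$ and $(m_n',c')$, take $k=\lfloor\delta n\rfloor$ with $\delta>0$ small enough that $c\sqrt{k\log k}\le c'\sqrt{n\log n}$. Then

$$nq(m_n',c'\sqrt{n\log n})\le Ck\,q(m_k,c\sqrt{k\log k}).$$

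So the condition for one choice implies it for every other. □

Call row $k$ *exceptional* for the pair $(i,j)$ if

$$\max(|X_{k,i}|,|X_{k,j}|,|X_{k,i}X_{k,j}|)>n^{0.45}.$$

Let $\mathcal E_n$ be the set of pairs having an exceptional row. For a fixed sign, put

$$Z_{i,j}=\pm\frac1{\sqrt n}\sum_{k\text{ not exceptional}}X_{k,i}X_{k,j},\qquad M_{i,j}=\max_{k\le n}(\pm X_{k,i}X_{k,j})^+.\tag{2.5}$$

LEMMA 2.5. *Suppose that $\mathbb EX=0$, $\mathbb EX^2=1$, and $\mathbb E|X|^r<\infty$ for all $0<r<4$. Then Lemma 2.2 applies to the sums in (2.5), and the following hold.*

(a) *W.h.p., every pair has at most two exceptional rows, every column has at most one entry exceeding $n^{0.45}$ in absolute value, the entries not exceeding this level have sum of squares $n(1+O(n^{-0.05}))$ in every column, and (2.3) holds.*

(b) *The maximum of $\pm\sqrt n\,\hat\rho_{i,j}$ over $(i,j)\notin\mathcal E_n$ has the limit law in* (G±).

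(c) *W.h.p., $\pm\sqrt n\,\hat\rho_{i,j}\le1.8\sqrt{\log n}+3M_{i,j}/\sqrt n$ for all $(i,j)\in\mathcal E_n$.*

PROOF. The variable $\max(|X_1|,|X_2|,|X_1X_2|)$ has all moments of order less than four. Its third moment gives $\epsilon_n=O(n^{-0.4})$ in Lemma 2.2, and the mixed moment there tends to zero by dominated convergence.

A given row is exceptional for a given pair with probability $O(n^{-1.75})$. Union bounds give the first two claims in (a). Bernstein's inequality, applied to the entries truncated at $n^{0.45}$ and to their squares, gives the third claim and shows that all truncated column sums are $O(n^{0.6})$ w.h.p. Therefore $\max_i|\mu_i|=O(n^{-0.4})$ w.h.p., which gives (2.3).

By (2.4) and the independence of the rows, the expected number of pairs in $\mathcal E_n$ with $Z_{i,j}>1.7\sqrt{\log n}$ is at most

$$Cp^2\cdot n\cdot n^{-1.75}\cdot n^{-1.445+o(1)}\to0.$$

Together with (a), this proves (c). It also shows that $\max Z_{i,j}$, which has the limit law in (G±), is w.h.p. attained outside $\mathcal E_n$. For pairs outside $\mathcal E_n$, part (a) gives

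$$\pm\sqrt n\,\hat\rho_{i,j}=Z_{i,j}(1+O(n^{-0.05}))+O(n^{-1/6}),$$

and (b) follows. □

The next lemma shows that concentrating mass on few coordinates makes the lower tail strictly lighter than the normal one.

LEMMA 2.6. *Let $u,v\in[0,\infty)^n$ be unit vectors with coordinate averages $\bar u,\bar v$. Suppose that $\sum_{k\in I}u_k^2\ge\delta$ and $\sum_{l\in J}v_l^2\ge\delta$, where $\delta>0$ and $|I|,|J|\le\sqrt n$. If $\pi$ is a uniform permutation and $0<x\le3\sqrt{\log n}$, then*

$$\mathbb P\Big(\sum_ku_kv_{\pi(k)}-n\bar u\bar v<-\frac x{\sqrt n}\Big)\le C\exp\Big(-\frac{(1+\delta^2)x^2}2+x\Big),$$

*where $C$ is absolute.*

PROOF. Let $G(r)=(r!)^{1/r}$ and $G(0)=0$. Brègman's theorem [3] states that a zero-one matrix with row sums $r_k$ has permanent at most $\prod_kG(r_k)$. For $1\le r<n$,

$$\log\frac{G(r+1)}{G(r)}=\frac1{r+1}\log\frac{r+1}{G(r)}\ge\beta:=\frac1n-\frac{C\log n}{n^2}.$$

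Here we used $G(r)\le(r+1)/2$ when $r+1\le n/2$, and Stirling's formula otherwise. We may assume that $n$ is large, so that $\beta>0$. It follows that a zero-one matrix with $N$ zeros has permanent at most $n!\,e^{-\beta N}$.

Apply this to a matrix of independent Bernoulli variables with means $a_{k,l}\in[0,1]$, and take expectations. We get

$$\mathbb E\prod_ka_{k,\pi(k)}\le\exp\Big(-(1-e^{-\beta})\sum_{k,l}(1-a_{k,l})\Big).$$

Take $a_{k,l}=e^{-\lambda u_kv_l}$ with $\lambda=x\sqrt n$. Since $\sum(1-a_{k,l})\le\lambda n$, replacing $1-e^{-\beta}$ by $1/n$ changes the exponent by $o(1)$. With $\phi(w)=e^{-w}-1+w$, we obtain

$$\log\mathbb E\exp\Big(\lambda\Big(n\bar u\bar v-\sum_ku_kv_{\pi(k)}\Big)\Big)\le\frac1n\sum_{k,l}\phi(\lambda u_kv_l)+o(1).$$

Use $\phi(w)\le w$ on $I\times J$ and $\phi(w)\le w^2/2$ elsewhere. The right side is then at most $x+(1-\delta^2)x^2/2+o(1)$, and Markov's inequality finishes the proof. □

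For the last two lemmas, define

$$d(x)=\frac1{\ell(x)^2}\,\mathbb E\Big[U^2V^2\Big(1\wedge\frac{UV}{x\sqrt{\ell(x)}}\Big)\Big],\qquad\kappa(x)=\frac{\mathbb EU^3}{x\ell(x)}.$$

Both functions change by at most a bounded factor when $x$ is multiplied by a number in $[1,2]$.

LEMMA 2.7. (a) *Conditions (1.2) and (1.3) are unchanged by translating $X$.*

(b) *Under (1.2), $\ell$ is slowly varying, $\mathbb E|X|^r<\infty$ for $0<r<2$, and $d(x)\to0$.*

(c) *Condition (1.3) holds if and only if (1.2) holds and $d(x)\log x\to0$. It implies $\mathbb EX^2<\infty$, and it follows from $\mathbb EX^2\log^+|X|<\infty$.*

PROOF. (a) Condition (1.2) is automatic when $\mathbb EX^2<\infty$. Otherwise $\ell\to\infty$, and translation by $c$ changes $\sqrt\ell$ by at most $|c|$.

For (1.3), let $x\ge1$ and $f(u,v)=u^2v^2(1\wedge uv/x)$. This function is increasing in each variable, and $f(su,v)\le s^3f(u,v)$ for $s\ge1$. In particular $f(1,v)\le C\,\mathbb Ef(U,v)$. Since $|X_1+c|\wedge x\le(1+|c|)(U\vee1)$, translation changes $D$ by at most a bounded factor.

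(b) By monotonicity, (1.2) gives $\ell(x^a)\sim\ell(x)$ for every $a>0$. So $\ell$ is slowly varying, and the moments follow from $\mathbb P(|X|>x)\le\ell(x)/x^2$. For $y\le x$ we have $\mathbb E[U^2;U>2y]\le\frac43(\ell(x)-\ell(y))$. Taking $y=x^{1/3}$ gives

$$d(x)\le Cx^{-1/3}+\tfrac83\big(1-\ell(x^{1/3})/\ell(x)\big)\to0.$$

(c) Restricting the expectations to $U,V>x^{2/3}$ gives, for large $x$,

$$D(x)\ge\big(\ell(x)-\ell(x^{2/3})\big)^2\quad\text{and, under (1.2),}\quad d(x)\ge\big(1-\ell(x^{2/3})/\ell(x)\big)^2.$$

Take $x=\exp((3/2)^j)$, $j\ge1$. Under either side of the asserted equivalence, the increments of $\ell$ or of $\log\ell$ along this sequence are summable. Hence $\mathbb EX^2<\infty$. In that case (1.2) holds and $d\asymp D$, which proves the equivalence. The last claim follows from $D(x)\le Cx^{-1/3}+C\,\mathbb E[X^2;|X|>x^{1/3}]$. □

The final lemma will show that the lost variance cannot be cancelled at all scales by third order terms.

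LEMMA 2.8. *Suppose that (1.2) holds and that $d(x)\le C_0\kappa(x)+o(1/\log x)$ for some constant $C_0$. Then (1.3) holds.*

PROOF. By Lemma 2.7(c), we may assume $\mathbb EX^2\log^+|X|=\infty$. If $\sigma^2=\mathbb EX^2<\infty$, put $q(t)=\sigma^{-2}\mathbb E[X^2;|X|>t\sigma]$. Otherwise put $q\equiv1$. In both cases $q>0$ and $\int_1^\infty q(t)\,dt/t=\infty$. Fix $N\ge e^2$ such that

$$\frac1{2e}\int_1^Nq(t)\,\frac{dt}t\ge3C_0+1.$$

For large $x$ and all $t\in[1,N]$,

$$\frac{\mathbb E[V^2;V>t\sqrt{\ell(x)}]}{\ell(x)}=1-\frac{\mathbb E[X^2;|X|\le t\sqrt{\ell(x)}]}{\ell(x)}\ge\frac{q(t)}2.$$

In the infinite variance case this uses $\ell(Ny)/y^2\to0$. Now restrict the expectation defining $d(x)$ to $x/N\le|X_1|\le x$ and $V>(x/|X_1|)\sqrt{\ell(x)}$. The hypothesis yields, for all $x>0$,

$$\tfrac12\,\mathbb E\big[X^2q(x/|X|);\ |X|\le x\le N|X|\big]\le C_0\,\frac{\mathbb E(|X|\wedge x)^3}x+\varrho(x).\tag{2.6}$$

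Here $\varrho(x)=o(\ell(x)/\log x)$ at infinity, and we take $\varrho(x)=x^2$ on an initial bounded interval.

Let $\alpha=1/\log N\le1/2$, and define

$$w_z(x)=\min(x/z,z/x)^\alpha,\qquad J(z)=\mathbb E[X^2w_z(|X|)].$$

Then $J(z)<\infty$ by Lemma 2.7(b), and $w_z(tu)/w_z(u)$ lies between $t^{-\alpha}$ and $t^\alpha$. Integrate (2.6) against $w_z(x)\,dx/x$ and substitute $x=t|X|$. The left side is at least $(3C_0+1)J(z)$. The first term on the right is at most

$$C_0J(z)\Big(\int_0^1t^{1/2}\,dt+\int_1^\infty t^{-3/2}\,dt\Big)\le3C_0J(z).$$

The second is $o(\ell(z)/\log z)$, by dominated convergence and Potter's bounds [2, Theorem 1.5.6] for the slowly varying function $\ell(x)/\log x$. Thus $J(z)=o(\ell(z)/\log z)$.

Finally, $(u\wedge z)^3/z\le u^2w_z(u)$, so $\kappa(z)\le J(z)/\ell(z)=o(1/\log z)$. The hypothesis gives $d(z)\log z\to0$, and Lemma 2.7(c) applies. □

**3. Proofs of Theorems 1.1 and 1.2.**

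PROOF OF THEOREM 1.1. Since $a_n\sim4\log n$, (G±) implies (W±).

Assume (C±). Choose $\epsilon>0$ such that $\mathbb P(X>\epsilon)$ and $\mathbb P(X<-\epsilon)$ are both positive. Looking for a large entry in one half of a row, and for a partner of the appropriate sign in the other half, we find that

$$n^2\,\mathbb P\big(|X|>\epsilon^{-1}\sqrt{n\log n}\big)\to0.$$

So $X$ has all moments of order less than four. Lemma 2.4 and a union bound over the rows give $\max M_{i,j}=o_{\mathbb P}(\sqrt{n\log n})$. Lemma 2.5 then yields (G±).

Next assume (W±) and (1.1). If $|u|,|v|\le\sqrt n$ and $\pm uv>9\sqrt{n\log n}$, then $(u,v)\in B_n^\pm$. By Lemma 2.3,

$$nq(p,9\sqrt{n\log n})\le nq_n+np\,\mathbb P(|X|>\sqrt n)\to0,$$

and Lemma 2.4 gives (C±).

It remains to show that (W+) implies (1.1). For large $n$, the set $B_n^+$ contains $\{u,v>n^{0.3}\}$ and $\{u,v<-n^{0.3}\}$. Lemma 2.3 therefore gives $n\big(n\mathbb P(|X|>n^{0.3})\big)^2\to0$. That is, $\mathbb P(|X|>x)=o(x^{-5})$. □

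PROOF OF THEOREM 1.2. Put

$$N_m=2^{m!},\qquad u_m=\sqrt{7N_m},\qquad v_m=\sqrt{\tfrac72\log N_m}+2,$$

and let

$$\mathbb P(X=u_m)=N_m^{-2},\qquad\mathbb P(X=-v_m)=N_m^{-3/4},\qquad m\ge m_0.$$

For large $m_0$, the remaining mass can be placed on $\{-2,0,2\}$ so that $\mathbb EX=0$ and $\mathbb EX^2=1$. We have $u_m^4N_m^{-2}=49$ and $v_m^4N_m^{-3/4}\to0$, and the masses decrease at least geometrically. Hence $\mathbb P(|X|>x)=O(x^{-4})$. We use Lemma 2.5 with the minus sign.

*Step 1: the weak law holds.* By Lemma 2.5(b), only an upper bound for the pairs in $\mathcal E_n$ is needed. Every sequence of sample sizes has a subsequence of one of the following two kinds.

Suppose first that $\min_m|\log(N_m/n)|\to\infty$. The atoms $u_m$ with $N_m>n$ have total mass $o(n^{-2})$, and so do the atoms $-v_m$ with $N_m>n^3$. Thus w.h.p. all entries of the matrix lie between $-4\sqrt{\log n}$ and $o(\sqrt n)$. Lemma 2.5(c) gives the required bound.

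Suppose instead that $u_m/\sqrt n\to s\in(0,\infty)$ for some $m=m(n)$. W.h.p. no atom of index greater than $m$ occurs. Also $u_{m-1}=n^{o(1)}$ and $v_{m-1}=o(\sqrt{\log n})$. So every negative product of two entries is $o(\sqrt{n\log n})$, except for $-u_mv_m$.

Call a row *critical* for a pair if its two entries are $u_m$ and $-v_m$, in either order. This has probability $O(n^{-11/4})$. Pairs without a critical row are covered by Lemma 2.5(c), and w.h.p. no pair has two critical rows. By (2.4), the expected number of pairs with a critical row and with $Z_{i,j}>z\sqrt{\log n}$ is at most $n^{1/4-z^2/2+o(1)}$. This tends to zero for $z=\sqrt{1/2}+\epsilon$. By Lemma 2.5(a), w.h.p. every pair with a critical row satisfies

$$\frac{-\sqrt n\,\hat\rho_{i,j}}{\sqrt{\log n}}\le\frac{s\sqrt{7/2}+\sqrt{1/2}+\epsilon}{\sqrt{1+s^2}}+o(1)\le2+\epsilon+o(1).$$

The last step is the Cauchy–Schwarz inequality. This proves (W−).

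*Step 2: the Gumbel law fails.* Take $n=N_m$, so that $s^2=7$, the equality case above. With probability bounded away from zero, one of the first $\lfloor p/2\rfloor$ columns has an entry $X_{l,i}=u_m$. By Lemma 2.5(a), we may also require that the other entries of that column are $n^{o(1)}$ and have sum of squares $n(1+O(n^{-0.05}))$. Condition on the first $\lfloor p/2\rfloor$ columns, and fix such $l$ and $i$.

Let $z_n=\sqrt{(\log n)/2}-1$, so that $n^{1/4}\bar\Phi(z_n)\to\infty$. Since $\mathbb E|X|^3<\infty$, the Berry–Esseen theorem shows that, for each $j>p/2$, the event

$$-\frac1{\sqrt n}\sum_{k\ne l}X_{k,i}X_{k,j}>z_n$$

has conditional probability $(1+o(1))\bar\Phi(z_n)+O(n^{-0.4})$. Requiring in addition that $|X_{k,j}|\le n^{0.45}$ for all $k\ne l$ removes probability $O(1/n)$. Independently, $X_{l,j}=-v_m$ with probability $n^{-3/4}$.

The columns $j>p/2$ are independent and $pn^{-3/4}\bar\Phi(z_n)\to\infty$. So w.h.p. some $j$ meets all three requirements. For this $j$, Lemma 2.5(a) gives

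$$-\sqrt n\,\hat\rho_{i,j}\ge\frac{\sqrt7\,v_m+z_n}{\sqrt8}-o(1)=2\sqrt{\log n}+\frac{2\sqrt7-1}{\sqrt8}-o(1).$$

Hence $\limsup_n\mathbb P(T_n^->2\sqrt{\log n}+1)>0$. But (G−) would imply $T_n^--2\sqrt{\log n}\stackrel{\mathbb P}\to0$. So (G−) fails, and by Theorem 1.1(ii) so does (C−). □

PROOF OF COROLLARY 1.1. Standardize $X$. If $\alpha\le4$, note that $B_n^-$ contains $\{u>\sqrt n,\ v<-\log n\}$ for large $n$. Then $q_n\ge c/n$ for some $c>0$, and both laws fail by Lemma 2.3.

If $\alpha>4$, Theorem 1.1(ii) applies. Let $A=\max_{i\le n}X_i^+$ and $B=\max_{n<j\le2n}X_j^-$. Splitting the indices at random into two classes gives

$$q(n,y)\le4\,\mathbb P(AB>y)\le4q(2n,y).$$

By Lemma 2.4, (C−) is thus equivalent to $n\mathbb P(AB>\sqrt{n\log n})\to0$. The independent variables $n^{-1/\alpha}A$ and $n^{-1/\beta}B$ have tails of order $1\wedge t^{-\alpha}$ and $1\wedge t^{-\beta}$, uniformly in $n$. With $w=n^{-1/\alpha-1/\beta}\sqrt{n\log n}\to\infty$, it follows that

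$$cw^{-\alpha}\le\mathbb P(AB>\sqrt{n\log n})\le Cw^{-\alpha}\log w.$$

Since $nw^{-\alpha}=n^{\alpha(2/\alpha+1/\beta-1/2)}(\log n)^{-\alpha/2}$, the result follows. □

**4. Proof of Theorem 1.3.** By Lemma 2.7(a), we may translate $X$ whenever convenient.

*Step 1: necessity of (1.2).* Take $X\ge0$ and suppose that (1.2) fails. Then $\mathbb EX^2=\infty$. For every $N$,

$$\mu_i\le\frac{N\sqrt n}{\|\mathbf x_i\|}+\Big(\frac{\#\{k:X_{k,i}>N\}}n\Big)^{1/2}.$$

Hoeffding's inequality, applied to truncated squares and to indicators, shows that $\min_i\|\mathbf x_i\|^2/n\stackrel{\mathbb P}\to\infty$ and that the last fraction is $\mathbb P(X>N)+o_{\mathbb P}(1)$ uniformly in $i$. Therefore $\max_i\mu_i\stackrel{\mathbb P}\to0$.

Let $\tau(t)=\inf\{y\ge0:\mathbb P(X>y)\le1/t\}$ and $H(t)=\ell(\tau(t))$. Then $H(t)\to\infty$ and $H(t)\ge\tau(t)^2/t$. If $H(t^2)\sim H(t)$, then $H$ would be slowly varying, so $\tau(t)\le t$ for large $t$, and

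$$\ell(t^2)\le H(t^4)+1\sim H(t)\le\ell(t).$$

This would give (1.2). So $H(t^2)/H(t)\not\to1$. By monotonicity, there is $\delta_0>0$ such that

$$H(n^{0.9})\ge(1+2\delta_0)H(n^{0.6})$$

for infinitely many $n$. We restrict attention to these $n$.

Put $\tau=\tau(n^{0.6})$, $\tau'=\tau(n^{0.9})$, and $I_i=\{k:X_{k,i}>\tau\}$. The sums $\sum_k(X_{k,i}\wedge\tau)^2$ and $\sum_k(X_{k,i}\wedge\tau')^2$ have means at least $n^{0.1}$ times the bounds on their summands. By Chernoff's inequality, w.h.p. both are asymptotic to their means uniformly in $i$, and $|I_i|\le\sqrt n$ for all $i$. Consequently,

$$\sum_{k\in I_i}X_{k,i}^2\ge\sum_k\big[(X_{k,i}\wedge\tau')^2-(X_{k,i}\wedge\tau)^2\big]\ge\delta_0\sum_{k\notin I_i}X_{k,i}^2.$$

Condition on the multiset of values in each column. Lemma 2.6 applies to every pair of normalized columns, with $\delta=\delta_0/(1+\delta_0)$. A union bound and (2.2) give

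$$T_n^-\le\Big(\frac2{\sqrt{1+\delta^2}}+o_{\mathbb P}(1)\Big)\sqrt{\log n}$$

along our subsequence. Thus (W−) fails.

*Step 2: truncation.* For the rest of the proof assume (1.2), and translate $X$ so that $\mathbb EX=0$. For large $n$, choose $b=b_n$ with $b^2\log n=n\ell(b)$. Since $\ell$ is continuous and slowly varying, this is possible, $b_n=n^{1/2+o(1)}$, and $b_{n+1}/b_n\to1$. Put

$$Y_{k,i}=X_{k,i}/\sqrt{\ell(b)},\qquad\eta_{k,i}=Y_{k,i}\wedge h,$$

and omit the index $k$ for a generic row. Then $-c\le\eta_i\le h$ for a constant $c$, and $\mathbb E\eta_i^2=1$. Lemma 2.7(b) gives $|\mathbb E\eta_i|\le n^{-1/2+o(1)}$. Moreover,

$$d_n:=d(b)=\mathbb E\big[\eta_1^2\eta_2^2(1\wedge|\eta_1\eta_2|/h)\big],\qquad\kappa_n:=\kappa(b)=\mathbb E|\eta_1|^3/h.$$

Since $1\wedge(|\eta_1\eta_2|/h)\ge(|\eta_1|/h)(1\wedge|\eta_2|)$ and $\mathbb E[\eta_2^2(1\wedge|\eta_2|)]\ge3/8$, we have $\kappa_n\le3d_n\to0$. Lemma 2.2 applies to

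$$Z_{i,j}=-\frac1{\sqrt n}\sum_k\eta_{k,i}\eta_{k,j},$$

with $\epsilon_n\le d_n+n^{-1/2+o(1)}$.

Let $\sqrt{\log n}\le x\le3\sqrt{\log n}$. All constants below are uniform in this range. Put $\xi=-x\eta_1\eta_2/\sqrt n\le3c$, and let $S=xZ_{1,2}$ be the sum of $\xi$ over the rows. Call $\psi$ *$\theta$-admissible* if it is a linear combination of

$$I\{Y_i>h\},\qquad(\eta_i^2-1)/h^2,\qquad i=1,2,$$

with coefficients of absolute value at most $\theta$. We have $n/h^2=\log n$, $\mathbb P(Y_1>h)\le\kappa_n/h^2$, $\mathbb E\eta_1^4\le\kappa_nh^2$, and $\mathbb E|\eta_1|\le1\le\mathbb E|\eta_1|^3=\kappa_nh$. These give

$$|\psi|\le C_\theta,\qquad n\big(|\mathbb E\psi|+\mathbb E\psi^2+\mathbb E|\xi\psi|\big)\le C_\theta\kappa_n\log n.\tag{4.1}$$

Hence Lemma 2.1 applies to each of the pairs

$$(\xi,\ e^\psi-1),\qquad(\xi+\psi,\ 0),\qquad(\xi,\ -I\{Y_1\vee Y_2>h\}).\tag{4.2}$$

For $w\le3c$,

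$$e^w\le1+w+\tfrac12w^2-\tfrac18w^2(1\wedge|w|)+C(w^+)^3.$$

If $\xi>0$, then one of $\eta_1,\eta_2$ lies in $[-c,0)$, so $n\mathbb E(\xi^+)^3\le C\kappa_n\log n$. Also $\mathbb E\xi\le0$, $n\mathbb E\xi^2=x^2$, and $n|\mathbb Ee^\xi(e^\psi-1)|\le C_\theta\kappa_n\log n$ by (4.1). For the first two pairs in (4.2), therefore,

$$\log\mathcal M\le\frac{x^2}2+\lambda_n(\theta),\qquad\lambda_n(\theta):=\Big(C_\theta\kappa_n-\frac{d_n}8\Big)\log n.\tag{4.3}$$

*Step 3: removing the self-normalization.* Define

$$m_i=\#\{k:Y_{k,i}>h\},\qquad Q_i=\frac1n\sum_k\eta_{k,i}^2,\qquad R_i=m_i+|Q_i-1|\log n,$$

and write $m=m_1+m_2$ and $R=R_1+R_2$. The variable $e^{\theta R}$ is at most a sum of four terms $\exp(\sum_k\psi_k)$, each with $\psi$ $\theta$-admissible. By (4.1), $\mathbb Ee^{\theta R}\le n^{o(1)}$ for every fixed $\theta$. Hence

$$\max_iR_i=o_{\mathbb P}(\log n).\tag{4.4}$$

By Bernstein's inequality, $\max_i|\sum_k\eta_{k,i}|\le n^{0.6}$ w.h.p. Together with (4.4), this gives $|\mu_i|\le2n^{-0.4}+\sqrt{m_i/n}\le n^{-1/3}$ for all $i$, w.h.p. By (2.3), we may replace $T_n^-$ by $\max_{i<j}T_{i,j}$, where $T_{i,j}=-\sqrt n\,r_{i,j}$.

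Let $e_{k,i}=Y_{k,i}-\eta_{k,i}\ge0$ and $K=n^{-1}\sum_k(e_{k,1}^2+e_{k,2}^2)$. Suppose that $R/\log n$ is small enough that $Q_1,Q_2\ge1/2$ and $4c^2m\le x^2$. Since $\eta_{k,i}\ge-c$,

$$-\frac1{\sqrt n}\sum_kY_{k,1}Y_{k,2}\le Z_{1,2}+c\sqrt{mK},\qquad\frac1{n^2}\sum_kY_{k,1}^2\sum_kY_{k,2}^2\ge Q_1Q_2+\frac K2.$$

The Cauchy–Schwarz inequality gives

$$x\sqrt{Q_1Q_2+K/2}\ge\sqrt{(x^2-2c^2m)Q_1Q_2}+c\sqrt{mK}.$$

The terms involving $K$ cancel, and we obtain

$$T_{1,2}>x\ \Longrightarrow\ S>x^2\sqrt{(1-2c^2m/x^2)Q_1Q_2}.$$

This bound involves the number of truncated observations but not their sizes.

Put $\Psi=c^2m-\frac12x^2(Q_1+Q_2-2)$. This is the sum over the rows of a $\max(c^2,9/2)$-admissible function. Expanding the square root, we find a constant $A\ge5$ such that, whenever $R\le A^{-1}\log n$,

$$T_{1,2}>x\ \Longrightarrow\ S>x^2-AR\quad\text{and}\quad S+\Psi>x^2-\frac{AR^2}{\log n}.\tag{4.5}$$

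If $R<1$, then $m=0$ and $T_{1,2}=Z_{1,2}/\sqrt{Q_1Q_2}$. So, in the other direction,

$$R<1\ \text{ and }\ S>x^2+AR\ \Longrightarrow\ T_{1,2}>x.\tag{4.6}$$

Fix $\theta\ge A+1$, and split the range of $R$ into unit intervals. Lemma 2.1(a) and (4.3) give, for large $n$ and all $y\ge0$,

$$\begin{aligned}\mathbb P(R\ge y,\ S>x^2-AR)&\le\sum_{j\ge0}e^{-\theta(y+j)}\,\mathbb E\big[e^{\theta R};\ S>x^2-A(y+j+1)\big]\\&\le7e^{A}\,e^{-(\theta-A)y}\,e^{\lambda_n(\theta)}\,\bar\Phi(x).\end{aligned}\tag{4.7}$$

*Step 4: sufficiency of (1.2).* Let $0<\epsilon<1$. Take $x=(2+\epsilon)\sqrt{\log n}$ and $y=0$ in (4.7). Since $\lambda_n(\theta)=o(\log n)$, the bound is $o(n^{-2})$. By (4.4) and (4.5), $\max T_{i,j}\le x$ w.h.p.

For the lower bound, take $x=(2-\epsilon)\sqrt{\log n}$ and

$$F_{i,j}=\{Z_{i,j}>(1-\epsilon')x,\ m_i=m_j=0\}.$$

Lemma 2.1(b), applied to the third pair in (4.2), and (2.4) give

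$$\mathbb P(F_{1,2})\ge e^{-(1/2+\epsilon')x^2},\qquad\mathbb P(F_{1,2}\cap F_{1,3})\le e^{-(1-\epsilon')^2x^2}n^{o(1)}.$$

Events indexed by disjoint pairs are independent. By Chebyshev's inequality, the probability that no $F_{i,j}$ occurs is at most

$$\frac C{p^2\,\mathbb P(F_{1,2})}+\frac{C\,\mathbb P(F_{1,2}\cap F_{1,3})}{p\,\mathbb P(F_{1,2})^2},$$

which tends to zero for all small $\epsilon'>0$. On $F_{i,j}$ we have $T_{i,j}=Z_{i,j}/\sqrt{Q_iQ_j}$. Now (4.4) gives (W−), completing the proof of (i).

*Step 5: sufficiency of (1.3).* By Lemma 2.7(c), condition (1.2) holds and $d_n\log n\to0$. Hence $\lambda_n(\theta)\to0$ for every fixed $\theta$. Let $x=\sqrt{a_n+t}$ and $0<\epsilon<1$. Take $y=\epsilon$ in (4.7), and let first $n$ and then $\theta$ tend to infinity. By (2.1),

$$p^2\,\mathbb P(R\ge\epsilon,\ S>x^2-AR)\to0.$$

Together with (4.4)–(4.6), this shows that w.h.p.

$$\max Z_{i,j}>x+\frac{A\epsilon}x\ \Longrightarrow\ \max T_{i,j}>x\ \Longrightarrow\ \max Z_{i,j}>x-\frac{A\epsilon}x.$$

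By Lemma 2.2, the two outer events have limiting probabilities $1-e^{-\nu(t\pm2A\epsilon)}$. Letting $\epsilon\downarrow0$ proves (G−).

*Step 6: necessity of (1.3).* Assume (G−). Then (W−) holds, so Step 1 gives (1.2), and Steps 2 and 3 apply. Fix $\theta=\max(A+1,c^2)$, and let $x=\sqrt{a_n+t}$ and $y=(\log n)^{1/3}$. By (4.5),

$$\begin{aligned}\mathbb P\big(T_{1,2}>x,\ R\le A^{-1}\log n\big)&\le\mathbb P\Big(S+\Psi>x^2-\frac{Ay^2}{\log n}\Big)+\mathbb P(R\ge y,\ S>x^2-AR)\\&\le(1+o(1))\,e^{\lambda_n(\theta)}\,\bar\Phi(x).\end{aligned}$$

The first term was bounded using (4.3) and Lemma 2.1(a) for the second pair in (4.2), and the second term using (4.7). A union bound, with (2.1) and (4.4), yields

$$1-e^{-\nu(t)}\le\nu(t)\liminf_{n\to\infty}e^{\lambda_n(\theta)}.$$

The sequence $\lambda_n(\theta)$ does not depend on $t$. Letting $t\to\infty$ gives $\liminf\lambda_n(\theta)\ge0$, that is,

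$$d(b_n)\le8C_\theta\,\kappa(b_n)+o(1/\log b_n).$$

Since $b_{n+1}/b_n\to1$, the same inequality holds for all large real arguments, with a larger constant. Lemma 2.8 gives (1.3). □

PROOF OF COROLLARY 1.2. Recall that $\ell(x)=\int_0^x2t\,\mathbb P(|X|>t)\,dt$. If $\gamma<1$, then $\ell(x^2)-\ell(x)\asymp\ell(x)$. If $\gamma=1$, this difference is bounded while $\ell(x)\to\infty$. If $\gamma>1$, the variance is finite. So (1.2) holds exactly when $\gamma\ge1$.

The bound $D(x)\ge(\ell(x)-\ell(x^{2/3}))^2\asymp(\log x)^{2-2\gamma}$ shows that (1.3) fails for $\gamma\le3/2$. For $\gamma>3/2$ we use only the upper bound on the tail, so we may assume $\gamma<2$. Let $N=\lfloor\log x\rfloor+1$. Splitting the ranges of $U$ and $V$ at the powers of $e$ gives

$$D(x)\le C\sum_{1\le i\le j\le N}(ij)^{-\gamma}\big(1\wedge e^{i+j-N}\big)\le Ce^{-N/3}+CN^{-\gamma}\sum_{i\le N}i^{1-\gamma}=O(N^{2-2\gamma}),$$

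where the two terms come from $j<N/3$ and $j\ge N/3$. This is $o(1/N)$, so (1.3) holds. □
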